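# Kernels Learned by Trace Minimization with Random Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Liu and Zhang proposed to tune the frequencies of a ridgeless random Fourier feature model by penalizing the trace of its kernel matrix. We determine which kernels this objective selects. For $n$ generic inputs in dimension $d\ge2$ and $M$ features, the answer changes at $n=d$. If $M\ge n>d$, every local minimum interpolates, the set of locally optimal kernels does not depend on the labels, and the tuned frequencies lie on curves. For inputs with i.i.d. coordinates and a wide initial kernel, trace descent produces eigenvalues $O(2^{-k})$ uniformly in $d$. Most linear targets then need weights of norm $e^{\Omega(d)}$, against $O(\sqrt d)$ before tuning. If $n<d$, there is no local minimum. Whenever gradient flow approaches the infimum, the kernel matrix aligns with $yy^\top$ and the test risk grows like $\sqrt t$.

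## 1 Introduction

Random Fourier features [Rahimi and Recht, 2007] turn the choice of a shift-invariant kernel into the choice of finitely many frequencies, which can then be trained. Li, Liu and Zhang [2022] give error bounds for ridgeless regression that involve the trace of the kernel matrix. Their algorithm RFTK therefore moves the frequencies to reduce this trace. The random phases stay fixed, and the output weights carry no penalty.

However, all normalized shift-invariant kernels have the same trace. The penalty can only gain by making each frequency depend on its phase and on the inputs, which takes the model out of the shift-invariant family. This raises a question that, to our knowledge, has not been studied: *which kernel does trace minimization learn?* We answer it as follows.

**1) Independence from the labels.** For $M\ge n>d$ we classify all local minima of the RFTK objective. Each one interpolates, and its frequencies come from a discrete list determined by the inputs and phases alone. The width $M=n$ is sharp. The proof uses the Ax–Schanuel theorem of functional transcendence.

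**2) Collapse of the spectrum.** Gradient flow on the trace always converges, and it turns a spectral density on $\mathbb R^d$ into a one-dimensional distribution. For inputs with i.i.d. coordinates we quantify the collapse and show that it can increase the required weight norm exponentially in $d$.

**3) Memorization in high dimension.** For $n\le d$ the kernel matrix instead aligns with the labels whenever gradient flow minimizes the objective. For $n<d$ the test risk then diverges, and we find the exact rate.

## 2 Related Work

**Kernel learning.** Trace constraints on learned kernels go back to Lanckriet et al. [2004], and optimized Fourier frequencies to Lázaro-Gredilla et al. [2010]. The penalty studied here appears in [Li et al., 2020] together with a penalty on the output weights, and alone in [Li et al., 2022]. Both papers motivate it by generalization bounds. Neither characterizes its minimizers. For one feature, the trace is a sum of plane waves. Lacroix-A-Chez-Toine et al. [2022] compute the mean number of stationary points of random sums of this kind with a confining potential. We need different information, namely the linear relations among the features at those points.

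**Landscapes of wide networks.** Moving along a null vector of a rank-deficient factor is a classical way to analyze local minima [Burer and Monteiro, 2005; Haeffele and Vidal, 2017], and we use it. Nguyen and Hein [2017] prove optimality of stationary points of wide networks under nondegeneracy conditions. Without such conditions, suboptimal local minima can exist at any width, even for generic inputs [Ding et al., 2022]. Theorem 1 assumes nothing about the stationary point beyond second-order optimality, and holds for all labels at once. The difficulty is that the penalty pins the frequencies, so they cannot be perturbed into general position.

**Partial regularization.** Cohen and Leplat [2024] show that penalizing only some factors of a scale-invariant model generally leaves the infimum unattained. Cosine features have no such invariance, but for $n\le d$ they can imitate it on the training set. Theorem 4 describes the effect outside that set. Its proof uses an analogue of the balancedness identity of Du et al. [2018].

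## 3 Problem Setup

Let $X\in\mathbb R^{n\times d}$ have rows $x_1,\dots,x_n$, and let $y\in\mathbb R^n$ be the labels. Test inputs have law $\mu$, and the regression function is $f^*\in L^2(\mu)$. The excess risk of $f$ is $\|f-f^*\|_{L^2(\mu)}^2$. Unmarked norms are Euclidean or Frobenius, and $\sin$, $\cos$, $\exp$ act entrywise.

### 3.1 Random Features with Tunable Kernels

The phases $b_1,\dots,b_M$ are independent, uniform on $[0,2\pi]$, independent of $X$, and never trained. For frequencies $\Omega=[\omega_1,\dots,\omega_M]$, set

$$\phi(x)=M^{-1/2}\big(\cos(\omega_j^\top x+b_j)\big)_{j\le M},\qquad f(x)=w^\top\phi(x),\qquad K(x,x')=\phi(x)^\top\phi(x').$$

Write $\Phi=\phi(X)\in\mathbb R^{n\times M}$, $\mathbf K=\Phi\Phi^\top$ and $r=y-\Phi w$. Up to a constant factor and a rescaling of $\beta>0$, the RFTK objective is

$$\mathcal L(w,\Omega)=\tfrac12\|r\|^2+\tfrac\beta2\operatorname{Tr}\mathbf K .$$

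The trace splits over the features:

$$\operatorname{Tr}\mathbf K=\frac nM\sum_{j=1}^M T_{b_j}(\omega_j),\qquad T_b(\omega)=\frac1n\sum_{i=1}^n\cos^2(\omega^\top x_i+b).$$

Let $\mathcal M(b)$ be the set of local minima of $T_b$. It does not involve the labels.

### 3.2 Training Dynamics

We work in continuous time. The *joint flow* is

$$\dot w=-\nabla_w\mathcal L,\qquad \dot\Omega=-\nabla_\Omega\mathcal L .$$

Unequal learning rates for $w$ and $\Omega$ reduce to this case by rescaling the inputs. The *trace flow* is

$$\dot\omega=-\nabla T_b(\omega)=\tfrac1nX^\top\sin 2(X\omega+b\mathbf 1).$$

It is gradient flow for the lower level of the bi-level problem in [Li et al., 2022]. Up to a time scale, it also describes the frequencies when $w$ is refitted to interpolate between their updates. Both flows exist for all $t\ge0$ because the objectives are nonnegative.

## 4 Main Results

The structural results use the first assumption below, and the quantitative bounds use the second.

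**Assumption 1** (Generic inputs). *We have $n>d\ge2$, and $X$ has a density on $\mathbb R^{n\times d}$.*

**Assumption 2** (Product inputs). *The inputs are i.i.d. with law $\mu$. Under $\mu$, the coordinates are i.i.d. with a fixed density on $[0,1]$.*

### 4.1 Local Minima

A point is *second-order stationary* if the gradient vanishes and the Hessian is positive semidefinite.

**Theorem 1** (Overparameterized regime $M\ge n>d$). *Under Assumption 1, let $M\ge n$. Almost surely, for every $y$ and every $\beta>0$, the following are equivalent:*

1. *$(w,\Omega)$ is a second-order stationary point of $\mathcal L$;*
2. *$(w,\Omega)$ is a local minimum of $\mathcal L$;*
3. *$\Phi w=y$, and $\omega_j\in\mathcal M(b_j)$ for all $j$.*

*The sets $\mathcal M(b_j)$ are nonempty and discrete. Every $\Omega\in\prod_j\mathcal M(b_j)$ gives $\operatorname{rank}\Phi=n$, and therefore occurs in a local minimum for every $y$.*

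One might expect $\beta$ to trade the fit against the trace. Theorem 1 shows that no local minimum makes such a compromise, however large or small $\beta$ is.

**Corollary 1.** *In the setting of Theorem 1, fix $y$ and $\beta$. For almost every initial point, the joint flow is either unbounded or converges to a point satisfying condition 3. In the latter case, the limiting frequencies are exactly unchanged by all sufficiently small changes of $y$, $\beta$ and the initial point.*

The labels can therefore influence the final kernel only by selecting a basin of attraction.

**Remark 1.** The width condition is sharp. At an interpolating stationary point, each $\omega_j$ is stationary for $T_{b_j}$, and Lemma 1 leaves only countably many such $\Omega$. Hence for $M<n$ and almost every $y$, no stationary point interpolates.

### 4.2 The Learned Spectral Distribution

The function $T_b$ is quasi-periodic and its sublevel sets are unbounded, so even convergence of the trace flow needs proof.

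**Theorem 2** (One-dimensional spectrum). *Under Assumption 1, the following holds almost surely in $X$. The trace flow converges for every phase and every initial frequency. Suppose that $b$ is uniform, and that $\omega(0)$ is independent of $b$ and has a density. Then the limit lies in $\mathcal M(b)$ almost surely. Its law is concentrated on countably many analytic arcs and is absolutely continuous with respect to one-dimensional Hausdorff measure.*

**Remark 2.** The curves are explicit if the sample is replaced by a Gaussian population $\mathcal N(m,\Sigma)$ with $m\ne0$. Then

$$T_b(\omega)=\tfrac12+\tfrac12e^{-2\omega^\top\Sigma\omega}\cos(2m^\top\omega+2b).$$

Every stationary frequency is a multiple of $\Sigma^{-1}m$, so the tuned kernel depends on $x$ only through $m^\top\Sigma^{-1}x$.

### 4.3 Approximation Error

A long curve could still carry a rich family of features. The next result rules this out for product inputs and frequencies in a ball of constant radius.

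**Theorem 3** (Dimension-free collapse). *Under Assumption 2, there are constants $c,C,R,\sigma_0>0$, depending only on the coordinate density, with the following property. For $d\ge C$, with probability at least $1-Cd^4/n$ over $X$:*

*(a) For each $k\ge1$ there is a space $\mathcal V_k\subset L^2(\mu)$ of dimension at most $2k$, depending only on $X$, such that*

$$\operatorname{dist}\big(\cos(\omega^\top\cdot+b),\,\mathcal V_k\big)\le C2^{-k}$$

*for every $b$ and every stationary point $\omega$ of $T_b$ with $\|\omega\|\le R$. For any kernel built from such features, at any width, the eigenvalues on $L^2(\mu)$ satisfy $\lambda_k\le C2^{-k}$.*

*(b) If $\omega_j(0)\sim\mathcal N(0,\sigma^2I/d)$ with $\sigma\le\sigma_0$, then with probability at least $1-Me^{-cd}$ all $M$ trace flows converge to points covered by (a).*

The variance $\sigma^2/d$ is the scale at which the initial Gaussian kernel has off-diagonal entries of order one. By Theorem 1, part (a) also covers every local minimum of the joint objective with $M\ge n$ and $\max_j\|\omega_j\|\le R$.

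**Corollary 2** (Linear targets). *Let $z$ be the input standardized to have mean zero and identity covariance. Let $f^*=\theta^\top z$, with $\theta$ independent and uniform on the unit sphere. On the event of Theorem 3, with probability at least $1-e^{-cd}$ over $\theta$, every predictor built from features as in (a) satisfies*

$$\|w\|\le e^{cd}\quad\Longrightarrow\quad\|f-f^*\|^2_{L^2(\mu)}\ge0.9 .$$

*This holds even if the features are selected after seeing $\theta$. In contrast, for fixed $\sigma>0$, the untuned features admit weights with $\mathbb E\|w\|^2=O(d)$ and expected excess risk $O(1/d+d/M)$.*

The zero predictor has excess risk $1$. A stochastic gradient step on $w$ with step size at most one increases $\|w\|$ by at most $\max_i|y_i|$. Started from zero with polynomially bounded labels, SGD on the tuned features thus needs exponentially many steps to learn a typical linear function.

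### 4.4 Fewer Examples than Dimensions

**Theorem 4** (High-dimensional regime $n\le d$). *Let $\operatorname{rank}X=n$, $y\ne0$ and $M\ge1$.*

*(a) We have $\inf\mathcal L=0$, and $\mathcal L$ has no second-order stationary point.*

*(b) Suppose that at some time the joint flow satisfies*

$$\mathcal L<\tfrac12\min\{\|y\|^2,\beta/M\}.\tag{1}$$

*Then $\mathcal L\to0$, both $\Omega$ and $w/\|w\|$ converge, and*

$$\|w\|^4\sim4\beta\|y\|^2t,\qquad \|w\|^2\,\mathbf K\to yy^\top .$$

*The normalized predictor $f_t/\|w\|$ has a limit $\bar f$ in $L^2(\mu)$, and*

$$t^{-1/2}\,\|f_t-f^*\|^2_{L^2(\mu)}\to2\sqrt\beta\,\|y\|\,\|\bar f\|^2_{L^2(\mu)} .$$

*(c) Start from $w=0$ and independent isotropic Gaussian frequencies. If the training inputs are orthogonal, then (1) occurs almost surely. For any $X$ of rank $n<d$, if $\mu$ has a density, then $\|\bar f\|_{L^2(\mu)}>0$ almost surely on the event that (1) occurs.*

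Condition (1) occurs exactly when the flow approaches the infimum. For $n<d$, successful optimization therefore gives perfect kernel–target alignment, in the sense of Cristianini et al. [2001], together with unbounded test risk.

**Remark 3.** The dynamics of $(w,\Phi)$ depend on $X$ only through $XX^\top$ and the initial preactivations, and reaching (1) is an open condition. Its probability therefore tends to one as $XX^\top\to I$. This covers inputs drawn from $\mathcal N(0,I/d)$ as $d\to\infty$, with the other parameters fixed.

## 5 Conclusion

For $M\ge n>d$, the trace penalty selects kernels from a list that does not depend on the labels, with frequencies confined to curves. For $n<d$, minimizing the objective memorizes the labels and makes the test risk diverge.

These results concern local minima and long-time limits, so they do not contradict the gains that Li et al. [2022] report after finitely many epochs. We have not proved that the joint flow is bounded when $n>d$, or that (1) holds almost surely for all linearly independent inputs. Both questions remain open.

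## References

[Ax, 1971] J. Ax. On Schanuel's conjectures. *Annals of Mathematics*, 93:252–268.

[Bierstone and Milman, 1988] E. Bierstone and P. Milman. Semianalytic and subanalytic sets. *Publications Mathématiques de l'IHÉS*, 67:5–42.

[Burer and Monteiro, 2005] S. Burer and R. Monteiro. Local minima and convergence in low-rank semidefinite programming. *Mathematical Programming*, 103:427–444.

[Cohen and Leplat, 2024] J. E. Cohen and V. Leplat. Efficient algorithms for regularized nonnegative scale-invariant low-rank approximation models. arXiv:2403.18517.

[Cristianini et al., 2001] N. Cristianini, J. Shawe-Taylor, A. Elisseeff and J. Kandola. On kernel-target alignment. *NIPS*.

[Ding et al., 2022] T. Ding, D. Li and R. Sun. Suboptimal local minima exist for wide neural networks with smooth activations. *Mathematics of Operations Research*, 47.

[Du et al., 2018] S. Du, W. Hu and J. Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. *NeurIPS*.

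[Haeffele and Vidal, 2017] B. Haeffele and R. Vidal. Global optimality in neural network training. *CVPR*.

[Lacroix-A-Chez-Toine et al., 2022] B. Lacroix-A-Chez-Toine, S. Belga Fedeli and Y. Fyodorov. Superposition of random plane waves in high spatial dimensions: random matrix approach to landscape complexity. *Journal of Mathematical Physics*, 63.

[Lanckriet et al., 2004] G. Lanckriet, N. Cristianini, P. Bartlett, L. El Ghaoui and M. Jordan. Learning the kernel matrix with semidefinite programming. *JMLR*, 5:27–72.

[Lázaro-Gredilla et al., 2010] M. Lázaro-Gredilla, J. Quiñonero-Candela, C. Rasmussen and A. Figueiras-Vidal. Sparse spectrum Gaussian process regression. *JMLR*, 11:1865–1881.

[Lee et al., 2019] J. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. Jordan and B. Recht. First-order methods almost always avoid strict saddle points. *Mathematical Programming*, 176:311–337.

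[Li et al., 2020] J. Li, Y. Liu and W. Wang. Automated spectral kernel learning. *AAAI*.

[Li et al., 2022] J. Li, Y. Liu and Y. Zhang. Ridgeless regression with random features. arXiv:2205.00477.

[Łojasiewicz, 1984] S. Łojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria 1982–1983*, Bologna, 115–117.

[Nguyen and Hein, 2017] Q. Nguyen and M. Hein. The loss surface of deep and wide neural networks. *ICML*.

[Rahimi and Recht, 2007] A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NIPS*.

## A Proofs

We use four known results.

- **(F1)** [Ax, 1971] Let $v_1,\dots,v_m$, $m\ge1$, be holomorphic germs in one variable, no nontrivial rational linear combination of which is constant. Then $\mathbb C(v_1,\dots,v_m,e^{v_1},\dots,e^{v_m})$ has transcendence degree at least $m+1$ over $\mathbb C$.
- **(F2)** [Łojasiewicz, 1984] A gradient trajectory of a real analytic function that has an accumulation point converges to a stationary point.
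- **(F3)** [Lee et al., 2019, applied to the time-one map] For a smooth gradient flow defined for all $t\ge0$, the initial points converging to a stationary point with a negative Hessian eigenvalue form a null set.
- **(F4)** (Curve selection; see [Bierstone and Milman, 1988]) A real analytic set with a non-isolated point contains a nonconstant analytic arc.

### A.1 General Position of Stationary Features

Let $L\subset\mathbb R^n$ be the column space of $X$. With $u=X\omega+b\mathbf 1$, the frequency $\omega$ is stationary for $T_b$ exactly when $\sin2u\in L^\perp$. A subspace is *rational* if it has a basis in $\mathbb Q^n$.

**Lemma 1.** *Let $n>d\ge2$. Almost every $X$ has rank $d$ and satisfies:*

- **(G1)** *$\dim(V\cap L)=\max\{0,\dim V+d-n\}$ for every rational subspace $V$.*
- **(G2)** *$X^\top e^{2\mathrm iX\omega}\ne0$ for every $\omega\in\mathbb R^d$.*
- **(G3)** *For almost every $b$, the Hessian of $T_b$ is invertible at all its stationary points.*

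*Proof.* For each fixed $V$, (G1) holds for almost every $X$, and there are countably many rational subspaces. In particular, $L$ contains no nonzero rational vector and lies in no rational hyperplane.

For (G2), put $p=X\omega$ and suppose that $X^\top\cos2p=X^\top\sin2p=0$. If $\cos2p$ and $\sin2p$ are linearly dependent, then $e^{2\mathrm ip}$ is a multiple of some $\epsilon\in\{\pm1\}^n$. This gives $L\subset\epsilon^\perp$, contradicting (G1).

Otherwise $\omega\ne0$, and $p$ lies in the proper analytic subset $\{p^\top\cos2p=0\}$ of $\mathbb R^n$. Given $(\omega,p)$, the map $X$ is fixed on $\omega$ and sends $\omega^\perp$ into a space of dimension $n-2$. The semianalytic set of these triples $(\omega,p,X)$ thus has dimension at most

$$d+(n-1)+(d-1)(n-2)=nd-d+1<nd .$$

Its projection to $X$ is null.

For (G3), fix $b$ with $\sin2b\ne0$ and let $G(X,\omega)=\sum_ix_i\sin(2\omega^\top x_i+2b)$. Then $\det(\partial G/\partial x_i)=h(\omega^\top x_i)$, where

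$$h(t)=\sin^{d-1}(2t+2b)\,\big[\sin(2t+2b)+2t\cos(2t+2b)\big].$$

The zero set $N$ of $h$ is closed and countable, and $0\notin N$. The map $G$ is a submersion on the open set $\{X\omega\notin N^n\}$. By parametric transversality, for almost every $X$ all zeros of $G(X,\cdot)$ in this set are nondegenerate. Since $d<n$, almost every $X$ also satisfies $L\cap N^n=\emptyset$, so there are no other zeros. Fubini's theorem gives (G3). ∎

**Lemma 2.** *Let $X$ be as in Lemma 1.*

*(a) For every $u_0\in\mathbb R^n$, the solutions $\xi\in\mathbb R^d$ of $X^\top\sin2(u_0+X\xi)=0$ are isolated.*

*(b) Let $\gamma$ be analytic on an open interval $I$, with $\nabla T_b(\gamma(b))=0$ for all $b\in I$. Then the vectors $\cos(X\gamma(b)+b\mathbf 1)$, $b\in I$, span $\mathbb R^n$.*

*Proof.* Consider any nonconstant analytic arc $u$ in $\mathbb R^n$ for which $s=\sin2u$ takes values in $L^\perp$. Let $V$ be the smallest rational subspace containing all increments of $u$, and let $m=\dim V$. Then $m$ of the coordinates of $u$ are rationally independent modulo constants. Each $e^{\mathrm iu_i}$ is algebraic over $\mathbb C(s)$, being a root of $t^4-2\mathrm is_it^2-1$. Hence (F1) gives

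$$\operatorname{trdeg}\mathbb C(u)+\operatorname{trdeg}\mathbb C(s)\ge m+1.\tag{2}$$

Also $\operatorname{trdeg}\mathbb C(s)\le\dim L^\perp=n-d$.

(a) If a solution is not isolated, (F4) gives such an arc with increments in $V\cap L\ne\{0\}$. By (G1), $\operatorname{trdeg}\mathbb C(u)\le m+d-n$. The left side of (2) is then at most $m$, a contradiction.

(b) Take $u(b)=X\gamma(b)+b\mathbf 1$, which is nonconstant because $\mathbf 1\notin L$. Suppose first that $m<n-d$. Then $X\gamma'=u'-\mathbf 1$ lies in $(V+\mathbb R\mathbf 1)\cap L$, which is $\{0\}$ by (G1). So $\gamma$ is constant and $\operatorname{Im}(e^{2\mathrm ib}X^\top e^{2\mathrm iX\gamma})=0$ on $I$. This contradicts (G2).

Thus $m\ge n-d$. The increments of $u$ lie in $V\cap(L+\mathbb R\mathbf 1)$, which has dimension at most $m+d-n+1$. Now (2) forces $\operatorname{trdeg}\mathbb C(s)=n-d$. In other words, $\mathbb C[s]$ is the full ring of polynomials on $L^\perp$.

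No standard basis vector $e_i$, and no vector $e_i\pm e_k$ with $i\ne k$, lies in $L$. The $2n$ elements $1\pm s_i$ are therefore distinct polynomials of degree one with constant term one. They are pairwise non-associate primes, so no nonempty product of distinct ones is a square in $\mathbb C(s)$.

By Kummer theory, the sign of any one of their square roots can be changed by an automorphism over $\mathbb C(s)$ that fixes the others. These square roots are consequently linearly independent over $\mathbb C$. Since

$$(\cos u_i\pm\sin u_i)^2=1\pm s_i,$$

the functions $\cos u_i\pm\sin u_i$ are linearly independent. So are $\cos u_1,\dots,\cos u_n$, which proves (b). ∎

**Lemma 3.** *Under Assumption 1, the following holds almost surely. For every $J\subset\{1,\dots,M\}$ with $|J|\le n$, and every choice of stationary points $\omega_j$ of $T_{b_j}$, the vectors $\cos(X\omega_j+b_j\mathbf 1)$, $j\in J$, are linearly independent.*

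*Proof.* Fix $X$ as in Lemma 1. By the analytic implicit function theorem, the pairs $(b,\omega)$ with $\omega$ a nondegenerate stationary point are covered by countably many analytic graphs $\omega=\gamma_l(b)$ over open intervals $I_l$. By (G3), these graphs almost surely contain every stationary point of every $T_{b_j}$.

Fix $J$ and a graph $l_j$ for each $j\in J$. The Gram determinant of the corresponding features is analytic on $\prod_jI_{l_j}$. By Lemma 2(b), the phases can be chosen one at a time so that each feature lies outside the span of the previous ones. The determinant is thus not identically zero, and its zero set is null. Take the countable union over $J$ and $(l_j)$. ∎

### A.2 Proof of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Let $\Phi_j$ be the $j$-th column of $\Phi$, and let $D_j=\partial\Phi_j/\partial\omega_j$. Then

$$\nabla_w\mathcal L=-\Phi^\top r,\qquad \nabla_{\omega_j}\mathcal L=\frac{\beta n}{2M}\nabla T_{b_j}(\omega_j)-w_jD_j^\top r.\tag{3}$$

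Assume condition 1 and suppose $r\ne0$. All columns of $\Phi$ lie in $r^\perp$. Since $M\ge n$, there is $h\ne0$ with at most $n$ nonzero entries and $\Phi h=0$.

The function $t\mapsto\mathcal L(w+th,\Omega)$ is constant. The Hessian is positive semidefinite, so it annihilates $(h,0)$. Differentiating (3) in this direction gives $h_jD_j^\top r=0$ for all $j$. By (3) again, $\nabla T_{b_j}(\omega_j)=0$ whenever $h_j\ne0$. The relation $\Phi h=0$ now contradicts Lemma 3.

Hence $r=0$. By (3) every $\omega_j$ is stationary for $T_{b_j}$, and Lemma 3 gives $\operatorname{rank}\Phi=n$. For any direction $\delta\Omega$, we can therefore choose $\delta w$ so that $\Phi w$ is unchanged to first order. In the direction $(\delta w,\delta\Omega)$, the Hessian of $\mathcal L$ equals that of the penalty. Thus $\nabla^2T_{b_j}(\omega_j)\succeq0$, and (G3) makes it positive definite. This proves condition 3.

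Condition 3 implies condition 2 because both terms of $\mathcal L$ are locally minimal, and condition 2 implies condition 1. Discreteness follows from (G3), and the rank statement from Lemma 3. Nonemptiness follows from Theorem 2, whose proof does not use Theorem 1. ∎

*Proof of Corollary 1.* The first claim follows from (F2), (F3) and Theorem 1.

Let $(\bar w,\bar\Omega)$ be the limit. At $\bar\Omega$, the matrix $\Phi$ has rank $n$ and the trace has a positive definite Hessian. On a small ball $B$ around the limit, uniformly for nearby $y$ and $\beta$, (3) therefore gives

$$\|r\|+\|\Omega-\bar\Omega\|\le C\|\nabla\mathcal L\|.\tag{4}$$

Put $\Delta=\mathcal L-\frac\beta2\operatorname{Tr}\mathbf K(\bar\Omega)$. Then $0\le\Delta\le C\|\nabla\mathcal L\|^2$ on $B$, so the speed of the flow there is at most $-C\frac{d}{dt}\sqrt\Delta$ while $\Delta>0$.

By continuous dependence, a slightly perturbed trajectory comes close to the center of $B$ with $\Delta$ small. Its remaining length is then too short to leave $B$. It converges to a stationary point, and (4) shows that its frequencies converge to $\bar\Omega$. ∎

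### A.3 Proof of Theorem 2

Along the trace flow, $\|\nabla T_b\|^2$ is integrable and has bounded derivative, so it tends to zero.

Suppose that $\omega(t)$ does not converge. Then there are $\delta>0$ and intervals $[t_k,t_k']$, with $t_k\to\infty$, on which $\omega(t)-\omega(t_k)$ stays in the closed ball of radius $\delta$ and reaches its boundary. Pass to a subsequence along which these arcs converge in the Hausdorff metric and $X\omega(t_k)+b\mathbf 1$ converges modulo $2\pi$ to some $u_0$.

The limit of the arcs is connected and has more than one point. Each of its points $\xi$ satisfies $X^\top\sin2(u_0+X\xi)=0$. This contradicts Lemma 2(a), so the flow converges.

For random $b$ and $\omega(0)$, (G3) and (F3) show that the limit is almost surely a nondegenerate local minimum. It therefore equals $\gamma_l(b)$ for one of the graphs in the proof of Lemma 3. By (G2) no $\gamma_l$ is constant, so $\gamma_l'$ has only isolated zeros. The preimage under $\gamma_l$ of a set of zero length is thus a null set of phases. This proves absolute continuity. ∎

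### A.4 Proof of Theorem 3 and Corollary 2

Constants depend only on the coordinate density, and $d$ is taken sufficiently large. Write $\mathbb E_n$ for the sample average. Let $m=\mathbb Ex$, let $\varsigma^2$ be the variance of a coordinate, and set

$$z=(x-m)/\varsigma,\qquad \nu=\mathbf 1/\sqrt d,\qquad \zeta=\nu^\top z,\qquad \kappa=\|m\|/\varsigma\asymp\sqrt d .$$

Thus $x=\varsigma(z+\kappa\nu)$. The subscript $\perp$ denotes coordinates in an orthonormal basis of $\nu^\perp$. Put

$$Y=(1,z),\qquad Z=(1,z_\perp),\qquad \tilde Z=(1+\zeta/\kappa,\;z_\perp).$$

These vectors have norm at most $C\sqrt d$. By Hoeffding's lemma, unit linear forms in $z$ are uniformly sub-Gaussian.

For any integer $l$ we can write

$$v:=2(\omega^\top x+b)-l\pi=a+\xi^\top z=\tau\zeta+q^\top Z,$$

where $\xi=2\varsigma\omega$, $\tau=\nu^\top\xi$, $a=\kappa\tau+2b-l\pi$ and $q=(a,\xi_\perp)$. The frequency $\omega$ is stationary for $T_b$ exactly when

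$$F(\tau,q):=\mathbb E_n\big[\tilde Z\sin(\tau\zeta+q^\top Z)\big]=0 .$$

**Step 1: a good event.** For a constant $A$, with probability at least $1-Cd^4/n$,

$$\|\mathbb E_nYY^\top-I\|_{\rm op}\le\tfrac1{10},\qquad \mathbb E_n|h^\top Y|^4\le A\|h\|^4\ \ (h\in\mathbb C^{d+1}),\qquad \mathbb E_ne^{2|\zeta|}\le A,\tag{5}$$

$$\|F(\tau,0)\|\le A|\tau|/\sqrt d\qquad(\tau\in\mathbb C,\ |\tau|\le1).\tag{6}$$

The bounds (5) follow from Chebyshev's inequality. Indeed, the empirical second and fourth moment tensors of $Y$ have mean squared Frobenius errors $O(d^2/n)$ and $O(d^4/n)$, and $e^{2|\zeta|}$ has bounded variance.

For (6), exchangeability gives $\mathbb E[z_\perp\mid\zeta]=0$. Expanding the characteristic function of one coordinate gives $\mathbb Ee^{\mathrm i\tau\zeta}=\exp(-\tau^2/2+O(d^{-1/2}))$ for complex $|\tau|\le1$. Together with $\kappa\asymp\sqrt d$, these facts give $\|\mathbb EF(\tau,0)\|\le C/\sqrt d$.

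On the circle $|\tau|=2$ we have $\mathbb E\|F(\tau,0)-\mathbb EF(\tau,0)\|^2\le Cd/n$. Cauchy's formula gives the same bound for the expected squared supremum over $|\tau|\le1$. Hence $\sup_{|\tau|\le1}\|F(\tau,0)\|\le A/\sqrt d$ outside an event of probability $Cd^2/n$. Since $F(0,0)=0$, the Schwarz lemma gives (6).

**Step 2: a holomorphic curve of solutions.** We have $\partial_qF=\mathbb E_n[\tilde ZZ^\top\cos v]$ and $\mathbb E\tilde ZZ^\top=I$. By (5) and Hölder's inequality, for complex $(\tau,q)$,

$$\|\partial_qF-I\|_{\rm op}\le\tfrac15+C\big(\mathbb E_n|\cos v-1|^2\big)^{1/2}.\tag{7}$$

Let $|\tau|\le\tau_0\le1$ and $\|q\|\le2A\tau_0/\sqrt d$. Then

$$|v|\le\tau_0(|\zeta|+C)\qquad\text{on all of }[0,1]^d,\tag{8}$$

so $|\cos v-1|\le\tau_0^2\cosh(|\zeta|+C)$. By (5), we can fix a constant $\tau_0$ for which the right side of (7) is at most $1/2$.

By (6), the map $q\mapsto q-F(\tau,q)$ is then a contraction of this ball into itself. Its fixed point $q(\tau)$ is a uniform limit of holomorphic iterates. It is holomorphic for $|\tau|<\tau_0$ and real for real $\tau$.

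**Step 3: proof of (a).** For real $v$ we have $|\cos v-1|\le v^2/2$. By (5), there is a constant $R_1>0$ such that the right side of (7) is at most $1/2$ for real $|\tau|,\|q\|\le R_1$. Hence $F(\tau,\cdot)$ is injective on that real ball.

Let $\omega$ be stationary with $\|\omega\|\le R$, and choose $l$ so that $|a|\le\pi/2$. The first coordinate of $F=0$ gives

$$|\sin a|\le\mathbb E_n|\xi^\top z|+\mathbb E_n|\zeta|/\kappa\le2\|\xi\|+2/\kappa .$$

For a small constant $R$ and large $d$, we obtain $|\tau|\le\min\{R_1,\tau_0/2\}$ and $\|q\|,\|q(\tau)\|\le R_1$. Injectivity gives $q=q(\tau)$. Therefore

$$\cos(\omega^\top x+b)=\operatorname{Re}\big(\mathrm i^{\,l}H_\tau(x)\big),\qquad H_\tau=\exp\big(\tfrac{\mathrm i}2(\tau\zeta+q(\tau)^\top Z)\big).$$

By (8), $|H_\tau|\le Ce^{|\zeta|/2}$ for $|\tau|<\tau_0$. Let $\mathcal V_k$ be spanned by the real and imaginary parts of the first $k$ Taylor coefficients of $\tau\mapsto H_\tau$. For $|\tau|\le\tau_0/2$, Cauchy's estimate bounds the remainder by $C2^{-k}e^{|\zeta|/2}$. This proves the distance bound.

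The kernel operator is the average of the rank-one operators of its features. Hence $\sum_{i>2k}\lambda_i\le C4^{-k}$, which gives the eigenvalue bound.

**Step 4: proof of (b).** Take $l$ odd, so that $T_b=\frac12\mathbb E_n(1-\cos v)$. After a constant rescaling of time, the trace flow becomes

$$\dot\xi=-\mathbb E_n[(z+\kappa\nu)\sin v],\qquad \dot a=\kappa\dot\tau=-\kappa^2\,\mathbb E_n[(1+\zeta/\kappa)\sin v].$$

Fix a small constant $\delta$ with $11\delta\le2\varsigma R$. Put $\sigma_0=\delta/(8\varsigma)$ and $t_1=\delta/16$. With probability at least $1-e^{-cd}$ we have $\|\xi(0)\|\le\delta/2$. Condition on such a $\xi(0)$. Choosing $l$ suitably, $a(0)$ is uniform on $[0,2\pi)$.

Say that the trajectory is *captured* when $\operatorname{dist}(a,2\pi\mathbb Z)\le5\delta$. Until then, $\tau$ changes by at most $2\pi/\kappa$. Also $\|\dot\xi_\perp\|\le2$ by (5). Up to capture or time $2t_1$, whichever is earlier, we therefore have

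$$\|\xi\|\le\delta,\qquad|\dot a+\kappa^2\sin a|\le3\delta\kappa^2 .$$

Suppose that $|a-\pi|>1/4$ at some time $t\le t_1$. From then until capture, $a$ moves away from $\pi$ at speed at least $\delta\kappa^2$. For large $d$, capture occurs by time $2t_1$.

Now consider two initial values of $a$ whose trajectories both satisfy $|a-\pi|\le1/4$ on $[0,t_1]$. Let $(\Delta a,\Delta\xi)$ be their difference, with $\Delta a(0)>0$ and $\Delta\xi(0)=0$. The difference of the two sines is $\bar c\,(\Delta a+\Delta\xi^\top z)$, where $\bar c$ is the average of the cosine between the two arguments. Here $|\bar c|\le1$ and $\mathbb E_n\bar c\le-\cos\frac14+2\delta\le-\frac34$. While $\Delta a>0$, this gives

$$\Delta\dot a\ge\kappa^2\big(\tfrac12\Delta a-2\|\Delta\xi\|\big),\qquad\|\Delta\dot\xi\|\le C\kappa\big(\Delta a+\|\Delta\xi\|\big).$$

For large $\kappa$, the cone $8\|\Delta\xi\|\le\Delta a$ is preserved, and $\Delta\dot a\ge\kappa^2\Delta a/4$ inside it. Hence $\Delta a(0)\le e^{-\kappa^2t_1/4}$. The exceptional initial values thus form a set of diameter at most $e^{-cd}$.

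At capture, reduce $a$ modulo $2\pi$, so that $N=a^2+\|\xi\|^2\le26\delta^2$. By (5) and $v^2/2-v^4/24\le1-\cos v\le v^2/2$,

$$N/4\le\mathbb E_n(1-\cos v)\le N$$

whenever $N$ is below a fixed constant. Since $T_b$ decreases, $N\le104\delta^2$ from then on. So $\|\omega\|\le R$, and the flow converges by (F2). A union bound over the features proves (b). ∎

*Proof of Corollary 2.* Take $k=\lfloor d/100\rfloor$, and let $\Pi$ be the orthogonal projection onto $\mathcal V_k$. The coordinates of $z$ are orthonormal, so $\mathbb E_\theta\|\Pi f^*\|_{L^2(\mu)}^2\le2k/d\le1/50$. The function $\theta\mapsto\|\Pi f^*\|_{L^2(\mu)}$ is 1-Lipschitz. By concentration on the sphere, it is at most $1/5$ with probability at least $1-e^{-cd}$.

By Theorem 3(a) and the Cauchy–Schwarz inequality, $\operatorname{dist}(f,\mathcal V_k)\le C2^{-k}\|w\|$. Hence

$$\|f-f^*\|_{L^2(\mu)}\ge\sqrt{24/25}-C2^{-k}\|w\|,$$

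which proves the lower bound.

For the untuned features, take

$$w_j=-\frac{2d\,e^{\sigma^2\varsigma^2/2}}{\sigma^2\varsigma\sqrt M}\,(\theta^\top\omega_j)\sin(\omega_j^\top m+b_j).$$

Then $\mathbb E\|w\|^2=O(d)$ and $\operatorname{Var}f(x)=O(d/M)$. Averaging over the phases and then the frequencies gives

$$\mathbb Ef(x)=\theta^\top z\,\exp\big(\tfrac12\sigma^2\varsigma^2(1-\|z\|^2/d)\big).$$

The exponent is bounded and has fourth moment $O(d^{-2})$, so the squared bias is $O(1/d)$. ∎

### A.5 Proof of Theorem 4

Here constants may depend on the trajectory. Write $U_{ij}=\omega_j^\top x_i+b_j$, $\rho=\|w\|$ and $\Gamma=\beta\Phi-rw^\top$. Then

$$\nabla_\Omega\mathcal L=-M^{-1/2}X^\top(\sin U\odot\Gamma),\tag{9}$$

where $\odot$ is the entrywise product. Since $X$ has rank $n$, the map $X^\top$ is injective and $U$ can be varied freely.

For fixed $w$, regard $\mathcal L$ as a function of an unconstrained matrix $\Phi$. It is $\beta$-strongly convex, with gradient $\Gamma$ and minimizer $yw^\top/(\beta+\rho^2)$. Therefore

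$$0\le\mathcal L-\ell\le\frac{\|\Gamma\|^2}{2\beta},\qquad \ell:=\frac{\beta\|y\|^2}{2(\beta+\rho^2)}.\tag{10}$$

**(a)** For large $\rho$ this minimizer is an attainable feature matrix, so $\inf\mathcal L=0$.

At a stationary point, $\sin U\odot\Gamma=0$ and $\Phi^\top r=0$. The latter gives $\langle\Phi,\Gamma\rangle=\beta\|\Phi\|^2$. If $\Phi\ne0$, some entry has $\Phi_{ij}\Gamma_{ij}>0$. There $\sin U_{ij}=0$, and $\partial^2\mathcal L/\partial U_{ij}^2=-\Phi_{ij}\Gamma_{ij}<0$.

If $\Phi=0$, then $\Gamma=0$ and $r=y$, so $w=0$. Near this point $(w,\Phi)$ are local coordinates for $(w,U)$. In them the Hessian is

$$\beta\|\delta\Phi\|^2-2y^\top\delta\Phi\,\delta w,\tag{11}$$

which is nondegenerate with exactly $M$ negative eigenvalues.

**(b)** Restart time when (1) holds. By (10), $\rho$ stays bounded away from zero. Also $\cos^2U_{ij}\le2M\mathcal L/\beta$ stays bounded away from one. By (9), $\|\Gamma\|\le C\|\nabla\mathcal L\|$, so $\int_0^\infty\|\Gamma\|^2dt<\infty$.

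The definition of $\Gamma$ gives

$$r=\frac{\beta y-\Gamma w}{\beta+\rho^2},\qquad\beta\dot w=\|r\|^2w+\Gamma^\top r.\tag{12}$$

Since $r$ is bounded, the first identity yields

$$\frac d{dt}\rho^4=4\rho^2\,r^\top(y-r)=\frac{4\beta\|y\|^2\rho^4}{(\beta+\rho^2)^2}+O(\rho\|\Gamma\|).$$

The error term integrates to $O(\sqrt t\,\sup_{[0,t]}\rho)$. Hence $\rho=O(t^{1/4})$, and the integrated error is $O(t^{3/4})$. The main term is bounded below by a positive constant, so $\rho\to\infty$. It follows that $\rho^4\sim4\beta\|y\|^2t$.

By (10), $\dot{\mathcal L}\le-c(\mathcal L-\ell)$, and $\ell$ is asymptotic to a multiple of $t^{-1/2}$. Grönwall's inequality gives $\mathcal L=(1+o(1))\ell$. Thus $\Phi w\to y$ and $\limsup\rho^2\|\Phi\|^2\le\|y\|^2$. With $\hat w=w/\rho$,

$$\|\rho\Phi-y\hat w^\top\|^2=\rho^2\|\Phi\|^2-2y^\top\Phi w+\|y\|^2\to0,$$

so $\rho^2\mathbf K\to yy^\top$.

By (12), $\|\dot{\hat w}\|\le\|\Gamma\|\|r\|/(\beta\rho)\le C(\|\Gamma\|\rho^{-3}+\|\Gamma\|^2)$. This is integrable, so $\hat w$ converges to a unit vector $\bar w$. Since $\Phi\to0$, each continuous function $U_{ij}(t)$ converges to a zero of the cosine. The frequencies move only along the row space of $X$, so each $\omega_j$ converges to some $\bar\omega_j$. By dominated convergence,

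$$f_t/\rho\to\bar f=M^{-1/2}\sum_j\bar w_j\cos(\bar\omega_j^\top\cdot+b_j)\quad\text{in }L^2(\mu).$$

The risk formula follows from $\rho^2\sim2\|y\|\sqrt{\beta t}$.

**(c)** If $n<d$, the projections of the frequencies onto $\ker X$ never change. Almost surely they are nonzero and pairwise distinct up to sign. The limiting cosines are then linearly independent, so $\bar f$ is a nonzero analytic function. It has positive norm when $\mu$ has a density.

Finally, let the inputs be orthogonal. By (9), $\dot U_{ij}=M^{-1/2}\|x_i\|^2\Gamma_{ij}\sin U_{ij}$. Almost surely no sine vanishes initially, and then none ever does. A direct computation gives

$$\frac d{dt}\Big(\frac{\rho^2}2+\sum_{i,j}\frac{\log|\sin U_{ij}|}{\|x_i\|^2}\Big)=w^\top\Phi^\top r+\langle\Phi,\Gamma\rangle=\beta\|\Phi\|^2 .$$

The logarithms are nonpositive, and $\rho^2=o(t)$ because $\dot w$ is square integrable. So $\int_0^t(\|\Phi\|^2+\|\nabla\mathcal L\|^2)=o(t)$. Along some sequence $t_k\to\infty$, both $\Phi$ and $\nabla\mathcal L$ therefore tend to zero. By (9) so does $\Gamma$, and hence so does $rw^\top$.

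Along a subsequence, either $r\to0$ or $w\to0$. In the first case (1) holds. In the second, (F2) applied with $U$ taken modulo $2\pi$ shows that the trajectory converges to one of the finitely many saddles with Hessian (11).

Each of these saddles has a stable manifold of dimension $nM$. At a point of such a manifold with $w=0$ and $\Phi^\top y\ne0$, the flow direction is tangent to the manifold and has $\dot w\ne0$. These points therefore lie in countably many manifolds of dimension $nM-1$. The matrix $U(0)$ has a density in dimension $nM$, and $\Phi(0)^\top y\ne0$ almost surely. So the second case has probability zero. ∎
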